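# Sharp iteration bounds for facial reduction in terms of the number of variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Waki and Muramatsu identified the conic expansion method with the dual of a facial reduction algorithm, FRA-CE, and bounded its number of iterations by the codimension of the span of the data. We bound the number of valid iterations, that is, the singularity degree, in terms of the number $m$ of variables. For a feasible problem over a product of arbitrary closed convex cones, it is at most one plus the sum of the $m+1$ largest distances to polyhedrality of the factors. The bound of Lourenço, Muramatsu and Tsuchiya sums over all factors. It is also at most $(e+1)m+e$ if every face of the cone can be reached by $e$ successive exposures. For every list of distances, the first bound is attained by suitable cones. For every $e\ge1$, the second yields the exact worst case $\min\{n-m-1,(e+1)m+e\}$ over all such cones in $\mathbb R^n$ and all feasible problems whose $m+1$ constraint data vectors are linearly independent.

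Key words: Facial Reduction, Conic Expansion, Singularity Degree, Facially Exposed Cones.

## 1. Introduction

Let $\mathcal K\subseteq\mathbb R^n$ be a closed convex cone, and let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. Our subject is the Conic Programming (CP) problem with $m$ variables

$$\theta_D=\sup\{b^Ty\mid c-A^Ty\in\mathcal K\}.\tag{1}$$

We write

$$\mathcal A=\{c-A^Ty\mid y\in\mathbb R^m\},\quad \mathcal F_D=\mathcal A\cap\mathcal K,\quad \mathcal L=\operatorname{span}\mathcal A,\quad \mathcal B=\mathcal L^\perp=\ker A\cap\ker c^T.$$

Strong duality can fail for (1). If $\theta_D$ is finite, it is restored by replacing $\mathcal K$ with the smallest face $\mathcal K_{\min}$ containing $\mathcal F_D$. The Facial Reduction Algorithm (FRA) of Borwein and Wolkowicz [1] reaches this face by cutting $\mathcal K$ repeatedly with supporting hyperplanes. The conic expansion method of Luo, Sturm and Zhang [6] enlarges the dual cone instead.

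The main theorem of Waki and Muramatsu [13, Theorem 3.4] says that conic expansion is dual, step by step, to a version of FRA called FRA-CE. Let $k$ be the number of its *valid* iterations, those which make the face smaller. For a feasible problem, $k$ is the singularity degree. Their theorem gives

$$k\le\dim\mathcal B,\tag{2}$$

and they also bound $k$ by the length of a longest chain of faces. See also [4, 8]. Pataki [9] recently characterized the semidefinite systems whose singularity degree equals their number of equations. For $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_q$, Lourenço, Muramatsu and Tsuchiya [5] improved the chain bound to

$$k\le1+\sum_{j=1}^q\ell_{\rm poly}(\mathcal K_j).\tag{3}$$

Here the *distance to polyhedrality* $\ell_{\rm poly}$ is the largest number of nonpolyhedral faces in a chain of faces. Both (2) and (3) grow without limit when nonpolyhedral constraints are added to a problem with a fixed number of variables.

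Our first contribution is a pair of bounds that do not grow with the number of constraints (Theorem 3.4). Put

$$\delta=\dim\mathcal L-\dim(\mathcal L\cap\mathcal K).$$

Then $\delta\le m$ if (1) is feasible, and $\delta\le m+1$ in any case. For arbitrary closed convex cones we prove

$$k\le1+\max_{|J|\le\delta+1}\sum_{j\in J}\ell_{\rm poly}(\mathcal K_j),\tag{4}$$

$$k\le(e+1)\delta+e.\tag{5}$$

In (5), $e=e(\mathcal K)$ is the least number of successive exposures that suffices to reach every face of $\mathcal K$. Bound (4) never exceeds (3), and it is strictly smaller whenever more than $\delta+1$ factors are nonpolyhedral. Bound (5) is useful for a single cone as well. For instance, every feasible problem over a facially exposed cone has $k\le2m+1$, whatever the dimension of the cone.

Our second contribution is to show that these bounds are sharp. For every list of values of $\ell_{\rm poly}$, suitable cones attain (4) (Corollary 4.5). For all $n>m$ and $e\ge1$, the smaller of (2) and (5), with $\delta=m$, is the exact worst case over cones with $e(\mathcal K)\le e$ and feasible problems with $\dim\mathcal L=m+1$ (Theorem 4.6). Moreover, the product of $m+1$ copies of *any* closed convex cone with $e\ge1$ admits a feasible problem with $m$ variables and $k\ge(e-1)m+e$ (Theorem 4.2).

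The closest earlier result of this type is due to Sturm [12], who bounded the singularity degree of a semidefinite system in terms of $\dim\mathcal L$. For the semidefinite cone, an iteration that leaves $\mathcal L$ inside the span of the new face can be merged with the next one; see also Hu [2, Lemma 3.3]. That argument extends directly to nice cones, and we use it for nice factors. It fails for other cones. The new step here is to divide the run of FRA-CE into at most $\delta+1$ phases, in each of which the factors are reduced independently. The number $e(\mathcal K)$ is the largest singularity degree of a face in the sense of Wang and Wolkowicz [14]. One of our examples is modeled on Roshchina's discovery [11] that a facially exposed cone need not be nice.

Section 2 describes FRA-CE by a reduction operator. Section 3 proves the upper bounds, and Section 4 constructs worst-case problems. Section 5 contains concluding remarks.

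Faces are nonempty throughout, $\operatorname{face}(X,C)$ is the smallest face of $C$ containing $X$, and $m=0$ is allowed. A closed convex cone $\mathcal K$ is *nice* if $\mathcal F^*=\mathcal K^*+\mathcal F^\perp$ for every face $\mathcal F$. We use the following standard facts [10]. For subspaces $U,V$, a closed convex cone $\mathcal F$ and a vector $w$,

$$(U\cap V)^\perp=U^\perp+V^\perp,\qquad(\mathcal F\cap\{w\}^\perp)^*=\operatorname{cl}(\mathcal F^*+\mathbb Rw).\tag{6}$$

The closure can be dropped if $\mathcal F$ is polyhedral. A linear function that is nonnegative on a convex set and zero at a relative interior point is zero on the whole set.

## 2. FRA-CE for general closed convex cones

It is convenient to define the reduction step for sets as well as cones. Let $C$ be a closed convex set containing $0$, and let $U$ be a subspace. Put

$$C^*=\{u\mid u^Tx\ge0\ (\forall x\in C)\},\qquad R_U(C)=C\cap(U^\perp\cap C^*)^\perp.$$

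Then $R_U(C)$ is a face of $C$ containing $C\cap U$. Let $\operatorname{sd}(C,U)$ be the least $i\ge0$ with $R_U^{i+1}(C)=R_U^i(C)$. It is finite because proper faces have smaller dimension. We abbreviate the subspace $\{0\}$ to $0$.

**Lemma 2.1.** *Let all sets below be closed and convex and contain $0$.*

(i) *If $C\subseteq C'$ and $U\subseteq U'$ are subspaces, then $R_U(C)\subseteq R_{U'}(C')$.*

(ii) *If $i\ge\operatorname{sd}(C,U)$, then $R_U^i(C)=\operatorname{face}(C\cap U,C)$.*

(iii) *If $C=C_1\times\dots\times C_q$, then $C^*=C_1^*\times\dots\times C_q^*$, and $R_U(C)$ is the product of the sets $C_j\cap\{u_j\mid u\in U^\perp\cap C^*\}^\perp$.*

*Proof:* Part (i) follows from $U'^\perp\cap C'^*\subseteq U^\perp\cap C^*$.

For (ii), let $G=R_U^i(C)$. This is a face of $C$ containing $C\cap U$. Suppose that $U\cap\operatorname{relint}G=\emptyset$. By [10, Theorem 20.2], some hyperplane separates $U$ and $G$ and does not contain $G$. Since $0\in U\cap G$, it has a normal in $U^\perp\cap G^*$ that does not vanish on $G$. This contradicts $R_U(G)=G$. Hence $U$ meets $\operatorname{relint}G$, and every face containing $C\cap U$ contains $G$.

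In (iii), the formula for $C^*$ holds because every factor contains $0$. For $u\in C^*$ and $x\in C$, we have $u^Tx=0$ exactly when $u_j^Tx_j=0$ for all $j$. □

FRA-CE starts from $\mathcal F_0=\mathcal K$. At iteration $i$ it computes

$$w_i\in\operatorname{relint}(\mathcal B\cap\mathcal F_{i-1}^*),\qquad\mathcal F_i=\mathcal F_{i-1}\cap\{w_i\}^\perp.\tag{7}$$

The conic expansion operator is $\Gamma_{\mathcal B}(\mathcal P)=\operatorname{cl}(\mathcal P+\operatorname{span}(\mathcal B\cap\mathcal P))$. In our notation, the result of Waki and Muramatsu is the following.

**Theorem 2.2.** ([13, Theorems 3.2 and 3.4, Corollary 3.5]) *The faces (7) satisfy $\mathcal F_i=R_{\mathcal L}^i(\mathcal K)$ and $\mathcal F_i^*=\Gamma_{\mathcal B}^i(\mathcal K^*)$. The number $k=\operatorname{sd}(\mathcal K,\mathcal L)$ is at most $\dim\mathcal B$. If CP (1) is feasible, then $\mathcal F_k=\mathcal K_{\min}$.*

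Thus the valid iterations are $1,\dots,k$, and the reduction can be stopped as soon as a face repeats. By Lemma 2.1 (i), no other choice of the vectors $w_i\in\mathcal B\cap\mathcal F_{i-1}^*$ reaches $\mathcal F_k$ sooner. This optimality is known; see [5, 14].

**Lemma 2.3.** *We have $\delta\le m+1$. If CP (1) is feasible, then $\delta\le\dim\mathcal A-\dim\mathcal F_D\le m$.*

*Proof:* The first claim follows from $\dim\mathcal L\le m+1$. If $0\in\mathcal A$, then $\mathcal A=\mathcal L$ and the second claim is immediate. Otherwise $\dim\mathcal L=\dim\mathcal A+1$, and $\mathcal F_D\subseteq\mathcal L\cap\mathcal K$ spans a space of dimension $\dim\mathcal F_D+1$. □

We define the *exposure depth* of a nonempty closed convex set $C$ by

$$e(C)=\max_{x\in C}\operatorname{sd}(C-x,0).$$

The set $x+R_0(C-x)$ is the smallest exposed face containing $x$. Hence $e(C)\le1$ if and only if $C$ is facially exposed. For a compact convex set $C$, write $\widehat C=\{\lambda(1,x)\mid\lambda\ge0,\ x\in C\}$.

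**Lemma 2.4.**

(i) *Let $\mathcal K$ be a closed convex cone. Then $\operatorname{sd}(\mathcal K-x,U)=\operatorname{sd}(\mathcal K,\mathbb Rx+U)$ for $x\in\mathcal K$, and $R_{\operatorname{span}\mathcal G}^{\,e(\mathcal K)}(\mathcal K)=\mathcal G$ for every face $\mathcal G$.*

(ii) *Every face $G$ of $C$ satisfies $e(G)\le e(C)$. If every proper face has exposure depth at most $d\ge0$, then $e(C)\le d+1$. Also $e(C_1\times\dots\times C_q)=\max_je(C_j)$.*

(iii) *If $C$ is compact and $0\in C$, then $\operatorname{sd}(\widehat C,\mathbb R\times U)=\operatorname{sd}(C,U)$ and $e(\widehat C)=\max\{1,e(C)\}$.*

*Proof:* (i) For a closed convex cone $\mathcal F\ni x$ we have $(\mathcal F-x)^*=\mathcal F^*\cap\{x\}^\perp$. Hence $R_U(\mathcal F-x)=R_{\mathbb Rx+U}(\mathcal F)-x$, which gives the first claim. Now take $x\in\operatorname{relint}\mathcal G$. If $\mathcal F\supseteq\mathcal G$, then $\mathcal F^*\cap\{x\}^\perp=\mathcal F^*\cap\mathcal G^\perp$. Therefore $R^i_{\operatorname{span}\mathcal G}(\mathcal K)=x+R_0^i(\mathcal K-x)$ for all $i$, and Lemma 2.1 (ii) applies.

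(ii) For $x\in G$, Lemma 2.1 gives

$$x+R_0^{e(C)}(G-x)\subseteq\operatorname{face}(x,C)=\operatorname{face}(x,G).$$

This proves the first claim. The second holds because the first valid step produces a proper face. The third holds because $R_0$ acts on a product factor by factor.

(iii) We have $(\mathbb R\times U)^\perp\cap\widehat C^{\,*}=\{0\}\times(U^\perp\cap C^*)$, so $R_{\mathbb R\times U}(\widehat C)=\widehat{R_U(C)}$. This gives the first claim. For $x\in C$, the linear isomorphism $(\lambda,z)\mapsto(\lambda,z-\lambda x)$ takes $\widehat C$ to $\widehat{C-x}$. Hence $\operatorname{sd}(\widehat C,\mathbb R(1,x))=\operatorname{sd}(C-x,0)$. The apex of $\widehat C$ is exposed in one step, so the second claim follows from (i). □

## 3. Relationship between the number of iterations and the number of variables

In this section $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_q$, where the factors are closed convex cones and $q=1$ is allowed. Feasibility is not assumed. Fix a run (7) with $k$ valid iterations, and let $P_j$ be the projection onto the $j$th block. We write

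$$\mathcal F_i=\mathcal F_{i,1}\times\dots\times\mathcal F_{i,q},\qquad w_{i,j}=P_jw_i.$$

Then $w_{i,j}\in\mathcal F_{i-1,j}^*$ and $\mathcal F_{i,j}=\mathcal F_{i-1,j}\cap\{w_{i,j}\}^\perp$. We say that block $j$ *shrinks at $i$* if $\mathcal F_{i,j}\ne\mathcal F_{i-1,j}$.

For $1\le i\le k$, define the subspaces

$$M_i=\{z\mid w_i\pm\varepsilon z\in\mathcal F_{i-1}^*\text{ for some }\varepsilon>0\},\qquad U_i=\mathcal L\cap M_i^\perp.$$

The space $M_i$ contains $\mathcal F_{i-1}^\perp$. It also contains each $w_{i,j}$, padded with zeros in the other blocks. It is orthogonal to $\mathcal F_i$, because $w_i$ vanishes there. Consequently

$$\mathcal L\cap\operatorname{span}\mathcal F_i\subseteq U_i\subseteq\mathcal L\cap\operatorname{span}\mathcal F_{i-1},\tag{8}$$

and so

$$\mathcal L\supseteq U_1\supseteq\dots\supseteq U_k\supseteq\operatorname{span}(\mathcal L\cap\mathcal K).\tag{9}$$

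The next lemma shows that, once $U_i$ is known, iteration $i$ can be carried out in each block separately.

**Lemma 3.1.** *For $1\le i\le k$ and every $j$, we have $w_{i,j}\perp P_jU_i$ and*

$$\mathcal F_{i,j}=R_{P_jU_i}(\mathcal F_{i-1,j}).$$

*Proof:* The padded vector $w_{i,j}$ lies in $M_i$. Hence $w_{i,j}\perp P_jU_i$, and the right-hand side is contained in $\mathcal F_{i,j}$.

Conversely, take any element of $(P_jU_i)^\perp\cap\mathcal F_{i-1,j}^*$ and pad it with zeros. This gives $u\in U_i^\perp\cap\mathcal F_{i-1}^*$, and we must show that $u$ vanishes on $\mathcal F_i$. By (6), $u=v+z$ with $v\in\mathcal B$ and $z\in M_i$. For large $\tau$ we have $\tau w_i-z\in\mathcal F_{i-1}^*$. Thus

$$v+\tau w_i=u+(\tau w_i-z)\in\mathcal B\cap\mathcal F_{i-1}^*.$$

By Theorem 2.2, this vector vanishes on $\mathcal F_i$. So do $w_i$ and $z$, and therefore so does $u$. □

A *phase* is a maximal interval of $\{1,\dots,k\}$ on which $U_i$ is constant. By (9), there are at most $\delta+1$ phases.

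The following lemma expresses the partial polyhedrality principle of [5] in the form that we need.

**Lemma 3.2.** *If $1\le i<k$, then there is a block $j$ that shrinks at $i$ and for which $\mathcal F_{i-1,j}$ is not polyhedral.*

*Proof:* Suppose not. We claim that $\mathcal F_{i,j}^*=\mathcal F_{i-1,j}^*+\mathbb Rw_{i,j}$ for every $j$. For a block that shrinks, this is the polyhedral case of (6). For any other block, it holds because $w_{i,j}\in\mathcal F_{i-1,j}^\perp$.

It follows that $w_{i+1,j}+\tau w_{i,j}\in\mathcal F_{i-1,j}^*$ for all $j$ and all large $\tau$. Then $w_{i+1}+\tau w_i\in\mathcal B\cap\mathcal F_{i-1}^*$, so this vector vanishes on $\mathcal F_i$. Hence $w_{i+1}$ vanishes on $\mathcal F_i$, contrary to $i<k$. □

**Lemma 3.3.** *Let a phase begin at $a$, let $h$ belong to this phase, and suppose that block $j$ shrinks at $h$. Put $r=h-a+1$.*

(i) *Block $j$ shrinks at each of $a,\dots,h$.*

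(ii) *We have $r\le e(\mathcal K_j)+1$. If $U_h\subseteq\operatorname{span}\mathcal F_h$, then $r\le e(\mathcal K_j)$.*

(iii) *If $\mathcal K_j$ is nice, then $r=1$.*

*Proof:* Put $W=P_jU_a$. By Lemma 3.1, the same operator $R_W$ is applied to block $j$ throughout the phase. Once the block fails to shrink, it stays fixed until the phase ends. This proves (i).

For (ii), let $d=e(\mathcal K_j)$. Suppose that $a\le i\le h$ and $W\subseteq\operatorname{span}\mathcal F_{i,j}$. Lemmas 2.1 (i) and 2.4 (i) give

$$R_W^d(\mathcal F_{a-1,j})\subseteq R^d_{\operatorname{span}\mathcal F_{i,j}}(\mathcal K_j)=\mathcal F_{i,j}.$$

If $a-1+d<i$, the left-hand side is $\mathcal F_{a-1+d,j}$, which strictly contains $\mathcal F_{i,j}$ by (i). Therefore $i-a+1\le d$. If $h>a$, then (8) applied to $U_h$ allows us to take $i=h-1$. This gives $r\le d+1$, which is trivial for $h=a$. If $U_h\subseteq\operatorname{span}\mathcal F_h$, we can take $i=h$.

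For (iii), suppose that $h>a$. By niceness, $w_{a+1,j}=u+z$ with $u\in\mathcal K_j^*$ and $z\in\mathcal F_{a,j}^\perp$. Since $U_a=U_{a+1}$, Lemma 3.1 gives $w_{a+1,j}\perp W$, and (8) gives $z\perp W$. Thus $u\in W^\perp\cap\mathcal F_{a-1,j}^*$, so $u$ vanishes on $R_W(\mathcal F_{a-1,j})=\mathcal F_{a,j}$. Then $w_{a+1,j}$ also vanishes there, which contradicts (i). □

To state the main theorem, put

$$\rho(\mathcal K_j)=\begin{cases}1&\text{if }\mathcal K_j\text{ is nice},\\ \min\{e(\mathcal K_j)+1,\ \ell_{\rm poly}(\mathcal K_j)\}&\text{otherwise.}\end{cases}$$

Polyhedral cones are nice, so $1\le\rho(\mathcal K_j)\le e(\mathcal K_j)+1$ in both cases.

**Theorem 3.4.** *Let $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_q$ be a product of closed convex cones. Put $e=e(\mathcal K)=\max_je(\mathcal K_j)$ and $\rho=\max_j\rho(\mathcal K_j)$. The number $k$ of valid iterations of FRA-CE, which is also the number of strict conic expansions, satisfies:*

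(i) $\displaystyle k\le1+\max_{J\subseteq\{1,\dots,q\},\ |J|\le\delta+1}\ \sum_{j\in J}\ell_{\rm poly}(\mathcal K_j)$;

(ii) $k\le\rho\delta+e\le(e+1)\delta+e$.

*One may replace $\delta$ by $m$ if CP (1) is feasible, and by $m+1$ in any case.*

*Proof:* We may assume $k\ge1$.

For (i), let $N_j$ be the set of iterations $i$ such that block $j$ shrinks at $i$ and $\mathcal F_{i-1,j}$ is nonpolyhedral. The faces $\mathcal F_{i-1,j}$ with $i\in N_j$ are distinct and form a chain. Hence $|N_j|\le\ell_{\rm poly}(\mathcal K_j)$.

The phases divide $\{1,\dots,k-1\}$ into at most $\delta+1$ intervals. Let $\{a,\dots,h\}$ be one of them. By Lemma 3.2, $h\in N_j$ for some $j$. By Lemma 3.3 (i), block $j$ shrinks throughout the interval. Each $\mathcal F_{i-1,j}$ with $i\le h$ is nonpolyhedral, because it has the nonpolyhedral face $\mathcal F_{h-1,j}$. Therefore

$$\{a,\dots,h\}\subseteq N_j.\tag{10}$$

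Thus at most $\delta+1$ of the sets $N_j$ cover $\{1,\dots,k-1\}$, which proves (i).

For (ii), consider a phase other than the last, and choose $j$ as in (10). By (10) and Lemma 3.3, its length is at most $\rho(\mathcal K_j)\le\rho$. Some block shrinks at $k$, so the last phase has length at most $e+1$ by Lemma 3.3 (ii).

If there are at most $\delta$ phases, then

$$k\le\rho(\delta-1)+e+1\le\rho\delta+e.$$

If there are $\delta+1$ phases, then (9) forces $U_k=\operatorname{span}(\mathcal L\cap\mathcal K)\subseteq\operatorname{span}\mathcal F_k$. In this case the last phase has length at most $e$, and again $k\le\rho\delta+e$.

The final assertion follows from Lemma 2.3. □

**Corollary 3.5.** *Let CP (1) be feasible. The following bounds hold for any number of factors.*

(i) *If every factor is facially exposed, then $k\le2m+1$.*

(ii) *If every factor is nice, then $k\le m+1$.*

(iii) *If every factor has dimension at most $d$, where $d\ge2$, then $k\le(d-2)(m+1)+1$.*

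(iv) *If every factor is nice or has dimension at most three, then $k\le m+2$.*

*Proof:* In (i) we have $e\le1$. Nice cones are facially exposed [7], so in (ii) we have $\rho=1$ and $e\le1$. Closed convex cones of dimension at most two are polyhedral, so in (iii) we have $\ell_{\rm poly}(\mathcal K_j)\le d-2$.

For (iv), apply Theorem 3.4 (i) to a single factor and an arbitrary subspace. With Lemma 2.4 (i), this gives

$$e(\mathcal K_j)\le\ell_{\rm poly}(\mathcal K_j)+1.\tag{11}$$

A factor of dimension at most three has $\ell_{\rm poly}\le1$. Hence $\rho=1$ and $e\le2$. □

Part (iv) covers every combination of linear, second-order, semidefinite, exponential and three-dimensional power cone constraints.

## 4. Worst-case problems for FRA-CE

### 4.1. Forcing the blocks to be reduced in turn

Our examples use one variable to prevent the reduction of a block until the preceding block has been reduced several times. Sturm's semidefinite example [12] has a similar chain structure, with one iteration per link.

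Let $C$ be a closed convex set containing $0$, and let $r\ge0$. We call $t\in\operatorname{span}C$ an *$r$-delay* for $C$ if:

(D1) $\varepsilon t\notin C$ for all $\varepsilon>0$;

(D2) $u^Tt\ge0$ whenever $0\le i<r$ and $u\in(R^i_{\mathbb Rt}(C))^*$.

**Lemma 4.1.** *Let $C=C_1\times\dots\times C_p$, where the factors are closed convex sets containing $0$. Suppose that $t_j$ is an $r_j$-delay for $C_j$ for each $j<p$, and that $f=\operatorname{sd}(C_p,0)\ge1$. Then there is a subspace $U$ of dimension $p-1$ with*

$$\operatorname{sd}(C,U)\ge r_1+\dots+r_{p-1}+f.$$

*Proof:* We may assume $p\ge2$. Choose $s_j\in\operatorname{relint}C_j$. For $j<p$, let $z_j$ have $t_j$ in block $j$, $s_{j+1}$ in block $j+1$, and zeros elsewhere. Put $U=\operatorname{span}(z_1,\dots,z_{p-1})$. By (D1), each $t_j$ is nonzero, so $\dim U=p-1$.

Write $G_i=R_U^i(C)=G_{i,1}\times\dots\times G_{i,p}$ and $T_j=r_1+\dots+r_{j-1}$. We prove by induction on $j$ that

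$$u_j\perp C_j\quad\text{for all }0\le i<T_j\text{ and }u\in U^\perp\cap G_i^*.\tag{12}$$

By Lemma 2.1 (iii), (12) implies $G_{i,j}=C_j$ for $i\le T_j$.

For $j=1$ there is nothing to prove. Assume (12) for some $j<p$. We prove it for $j+1$ by induction on $i<T_{j+1}$, together with the inclusion

$$G_{i,j}\supseteq R_{\mathbb Rt_j}^{\,i-T_j}(C_j)\quad\text{if }i\ge T_j.\tag{13}$$

This inclusion holds at $i=T_j$. Take $u\in U^\perp\cap G_i^*$. The preceding values of $i$ give $G_{i,j+1}=C_{j+1}$, so $u_{j+1}^Ts_{j+1}\ge0$. We also have $u_j^Tt_j\ge0$: use (12) if $i<T_j$, and (13) and (D2) otherwise.

These two numbers sum to $u^Tz_j=0$, so both vanish. From $u_{j+1}^Ts_{j+1}=0$ we obtain $u_{j+1}\perp C_{j+1}$. From $u_j^Tt_j=0$ for all such $u$, we obtain $G_{i+1,j}\supseteq R_{\mathbb Rt_j}(G_{i,j})$. By Lemma 2.1 (i), this carries (13) from $i$ to $i+1$. Both inductions are complete.

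In particular $G_{T_p,p}=C_p$. Since always $G_{i+1,p}\supseteq R_0(G_{i,p})$, we get

$$G_{T_p+f-1,p}\supseteq R_0^{f-1}(C_p)\supsetneq\operatorname{face}(0,C_p).\tag{14}$$

Now suppose that $\sum_jy_jz_j\in C$, and put $y_0=0$. For $j<p$ we have $y_{j-1}s_j+y_jt_j\in C_j$. If $y_{j-1}\le0$, a convex combination of this point and $s_j$ equals $y_jt_j/(1-y_{j-1})$. Then $y_j\le0$ by (D1). Hence $y_{p-1}\le0$.

The last block is $y_{p-1}s_p\in C_p$. If $y_{p-1}<0$, then $0\in\operatorname{relint}C_p$, contrary to $f\ge1$. Thus every point of $C\cap U$ has last block zero. The last factor of $\operatorname{face}(C\cap U,C)$ is therefore $\operatorname{face}(0,C_p)$. By (14) and Lemma 2.1 (ii), $\operatorname{sd}(C,U)\ge T_p+f$. □

We can add factors and variables without changing the count. Indeed, if $0\in\operatorname{relint}C'$, then $R_{U\times U'}(C\times C')=R_U(C)\times C'$ for every subspace $U'$. Hence

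$$\operatorname{sd}(C\times C',U\times U')=\operatorname{sd}(C,U).\tag{15}$$

### 4.2. FRA-CE for a given product of cones

**Theorem 4.2.** *Let $\mathcal K_1,\dots,\mathcal K_q$ be closed convex cones, none of which is a subspace. Let $k_{\max}$ be the largest value of $k$ among feasible problems over their product with at most $m$ variables. Then*

$$1+\max_{|J|\le m+1}\sum_{j\in J}\bigl(e(\mathcal K_j)-1\bigr)\le k_{\max}\le1+\max_{|J|\le m+1}\sum_{j\in J}\ell_{\rm poly}(\mathcal K_j).$$

*If $q\ge m+1$ and every factor has exposure depth $e$, then*

$$(e-1)m+e\le k_{\max}\le(e+1)m+e.$$

*Proof:* The upper bounds follow from Theorem 3.4. Put $e_j=e(\mathcal K_j)$, which is at least one because $\mathcal K_j$ is not a subspace. After renumbering, a maximizing set on the left is $J=\{1,\dots,p\}$ with $1\le p\le m+1$.

For $j\le p$, choose $x_j\in\mathcal K_j$ such that $C_j=\mathcal K_j-x_j$ has $\operatorname{sd}(C_j,0)=e_j$. Fix $j<p$, write $G_i=R_0^i(C_j)$, and take $g\in\operatorname{relint}G_{e_j-1}$. We claim that $t=-g$ is an $(e_j-1)$-delay for $C_j$.

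If $-\varepsilon g\in C_j$ for some $\varepsilon>0$, then $g\in\operatorname{face}(0,C_j)=G_{e_j}$. This is impossible, since $G_{e_j}$ is a proper face of $G_{e_j-1}$. Thus (D1) holds. For $i<e_j-1$, every $u\in G_i^*$ vanishes on $G_{i+1}$, which contains $g$. Hence $R^i_{\mathbb Rt}(C_j)=G_i$ for $i\le e_j-1$, and (D2) holds.

Let $U$ be given by Lemma 4.1. For $j>p$, choose $x_j\in\operatorname{relint}\mathcal K_j$. Put $c=(x_1,\dots,x_q)$, and let the rows of $A$ be a basis of $U\times\{0\}$. This problem is feasible and has $p-1$ variables. By Lemma 2.4 (i) and (15), it has

$$k\ge\sum_{j<p}(e_j-1)+e_p=1+\sum_{j\le p}(e_j-1).$$

Both lower bounds follow. □

**Example 4.3.** The exponential cone is three-dimensional and has a non-exposed face [3]. By (11), it has $e=2$ and $\ell_{\rm poly}=1$. For feasible problems with $q\ge1$ exponential cone constraints and at most $m$ variables, the worst case is therefore exactly

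$$\min\{q,m+1\}+1.$$

For comparison, (3) gives $q+1$, and the right-hand side of (2) is at least $3q-m-1$.

### 4.3. FRA-CE for cones of given exposure depth

To attain (5), we need delays that are longer than the exposure depth.

**Lemma 4.4.**

(i) *For each $f\ge1$, there is a compact convex set $E_f\subseteq\mathbb R^f$ containing $0$ with $\operatorname{sd}(E_f,0)=e(E_f)=f$.*

(ii) *For each $r\ge1$, there is a compact convex set $D_r\subseteq\mathbb R^{r+1}$ containing $0$ that has an $r$-delay and satisfies $e(D_r)\le\max\{1,r-1\}$.*

*One can take $E_1$ to be an interval and $D_1$ to be a disk.*

*Proof:* For a compact convex set $C\subseteq\mathbb R^d$ containing $0$, define

$$S(C)=(\{0\}\times C)+\{(\xi,x)\mid(\xi-1)^2+\|x\|^2\le1\}.$$

A proper exposed face of this sum is a face of $\{0\}\times C$ plus a single point of the ball. Hence every proper face of $S(C)$ is a translate of a face of $\{0\}\times C$. Lemma 2.4 (ii) gives

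$$e(S(C))\le e(C)+1.\tag{16}$$

The set $S(C)$ contains the ball and lies in $\{\xi\ge0\}$. Therefore $S(C)^*=\mathbb R_+(1,0)$, and

$$R_{\{0\}\times U}(S(C))=S(C)\cap\{\xi=0\}=\{0\}\times C$$

for every subspace $U$. It follows that $\operatorname{sd}(S(C),0)=\operatorname{sd}(C,0)+1$. It also follows that $(0,t)$ is an $(r+1)$-delay for $S(C)$ whenever $t$ is an $r$-delay for $C$.

Taking $E_1=[0,1]$ and $E_{f+1}=S(E_f)$ proves (i).

For (ii), the disk $D_1=\{(\beta,\tau)\mid\beta^2+\tau^2\le\beta\}$ is facially exposed and has the $1$-delay $(0,1)$. It remains to construct a facially exposed $D_2$ with a $2$-delay. We can then put $D_{r+1}=S(D_r)$ for $r\ge2$ and use (16).

*Construction of $D_2$.* For $\tau>0$, let

$$g(\beta,\tau)=\frac{(\tau^2-\beta)(3\tau^2-\beta)}{\tau},\qquad\varphi(\beta,\tau)=\begin{cases}g(\beta,\tau)&\beta\le\tau^2,\\0&\beta\ge\tau^2.\end{cases}$$

We have

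$$\nabla^2g=\begin{pmatrix}2/\tau&-4-2\beta/\tau^2\\-4-2\beta/\tau^2&18\tau+2\beta^2/\tau^3\end{pmatrix},\qquad\det\nabla^2g=20-\frac{16\beta}{\tau^2}.$$

On the open set where $\beta<5\tau^2/4$, this Hessian is positive definite and $\varphi=\max\{g,0\}$. On the open set where $\beta>\tau^2$, we have $\varphi=0$. These two sets cover the half-plane $\tau>0$. Hence $\varphi$ is locally convex on this half-plane, and so it is convex.

Let $Q$ be the ball $\{(\alpha,\beta,\tau)\mid\alpha^2+\beta^2+\tau^2\le\tau\}$, and define

$$D_2=\{0\}\cup\{(\alpha,\beta,\tau)\in Q\mid\tau>0,\ \alpha\ge\varphi(\beta,\tau)\}.$$

For all small $s>0$, this set contains

$$(0,s^2,s)\quad\text{and}\quad(8s^3,-s^2,s).\tag{17}$$

The origin is the only point of $Q$ with $\tau\le0$. Thus $D_2$ is the closure of its convex subset $D_2\setminus\{0\}$, and it is compact and convex.

*Facial exposedness.* We show that every boundary point $x=(\alpha,\beta,\tau)$ of $D_2$ lies in the relative interior of an exposed face. If $x$ is on the boundary of $Q$, the tangent plane of $Q$ exposes $\{x\}$. Otherwise $x\in\operatorname{int}Q$ and $\alpha=\varphi(\beta,\tau)$, and there are two cases.

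If $\beta>\tau^2$, then $x$ is in the relative interior of $D_2\cap\{\alpha=0\}$. This face is exposed because $\varphi\ge0$.

If $\beta\le\tau^2$, then $x$ lies on the graph of $g$. Near $x$, the set $D_2$ lies in the epigraph of $g$, and $g$ is strictly convex. The tangent plane to the graph therefore supports $D_2$ locally and meets it locally only at $x$. By convexity, it exposes $\{x\}$ in $D_2$.

*The delay.* Let $t=(0,0,1)$. By (17), $t\in\operatorname{span}D_2$. Condition (D1) holds because $\varphi(0,\varepsilon)=3\varepsilon^3>0$.

If $u=(u_1,u_2,u_3)$ is nonnegative on the points $(0,s^2,s)$ for all small $s>0$, then $u^Tt=u_3\ge0$. This proves (D2) for $i=0$. If $u\in D_2^*$ and $u_3=0$, then (17) gives $u_2\ge0$ and $8su_1\ge u_2$ for all small $s>0$. Thus $u_2=0$. Consequently $R_{\mathbb Rt}(D_2)$ still contains the points $(0,s^2,s)$, and (D2) holds for $i=1$. □

**Corollary 4.5.** *For all integers $m\ge0$ and $\ell_1,\dots,\ell_q\ge0$, there are closed convex cones with $\ell_{\rm poly}(\mathcal K_j)=\ell_j$ and a feasible problem over their product, with at most $m$ variables, such that*

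$$k=1+\max_{|J|\le m+1}\sum_{j\in J}\ell_j.$$

*Proof:* Take $\mathcal K_j=\widehat{E_{\ell_j+1}}\subseteq\mathbb R^{\ell_j+2}$. Its exposure depth is $\ell_j+1$. Its dimension gives $\ell_{\rm poly}(\mathcal K_j)\le\ell_j$, and (11) gives equality. The two sides of the first estimate in Theorem 4.2 now coincide. □

**Theorem 4.6.** *Let $n>m\ge0$ and $e\ge1$. Consider all closed convex cones $\mathcal K\subseteq\mathbb R^n$ with $e(\mathcal K)\le e$, and all feasible problems (1) over them with $\dim\mathcal L=m+1$. The largest number of valid iterations of FRA-CE is exactly*

$$\min\{n-m-1,\ (e+1)m+e\}.$$

*If only nice cones are allowed, it is exactly $\min\{n-m-1,\ m+1\}$.*

*Proof:* The upper bounds follow from Theorem 2.2, Theorem 3.4 and Corollary 3.5 (ii).

Let $\kappa$ be the first minimum. We may assume $\kappa\ge1$. Since $\kappa\le(e+1)m+e$, we can write

$$\kappa=r_1+\dots+r_p+f,\qquad0\le p\le m,\quad1\le r_j\le e+1,\quad1\le f\le e.$$

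The set $C=D_{r_1}\times\dots\times D_{r_p}\times E_f$ lies in $\mathbb R^{\kappa+p}$. Lemma 4.1 gives a subspace $U$ of dimension $p$ with $\operatorname{sd}(C,U)\ge\kappa$.

Put $d=n-1-\kappa-p$. Since $\kappa\le n-m-1$, we have $d\ge m-p$. Choose a subspace $U'\subseteq\mathbb R^d$ of dimension $m-p$. Let $\mathcal K=\widehat{C'}\subseteq\mathbb R^n$, where $C'=C\times[-1,1]^d$. Lemmas 2.4 and 4.4 give $e(\mathcal K)\le e$.

Take $c=(1,0)\in\mathcal K$, and let the rows of $A$ be a basis of $\{0\}\times U\times U'$. This problem is feasible, and $\mathcal L=\mathbb R\times U\times U'$ has dimension $m+1$. By Lemma 2.4 (iii) and (15), $k\ge\kappa$.

For nice cones, use the same construction with $\kappa=\min\{n-m-1,m+1\}$ and $r_j=f=1$. Then $C'$ is a product of disks and intervals. To see that $\widehat{C'}$ is nice, it suffices to show that an affine function nonnegative on a face $G$ of $C'$ agrees on $G$ with one that is nonnegative on $C'$.

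Write $G=\prod_jG_j$. By compactness, the function is a sum of affine functions of the separate blocks, each nonnegative on $G_j$. Every $G_j$ is a whole factor or a point. In the latter case, replace the corresponding summand by its value at that point. This gives the required function. □

Maximizing over $m$ in Theorem 4.6 gives the worst case in $\mathbb R^n$ for these problems. It is $n-1$ for arbitrary closed convex cones, $\lfloor(2n-1)/3\rfloor$ for facially exposed cones, and $\lfloor n/2\rfloor$ for nice cones.

## 5. Concluding remarks

For a feasible problem with $m$ variables, the run of FRA-CE has at most $m+1$ phases, and the length of each phase is controlled by a single factor of the cone. This gives bounds that do not depend on the number of constraints. By the duality of [13], they apply equally to the conic expansion method.

The exposure depth decides when a bound in terms of $m$ alone exists. For feasible problems over a family of closed convex cones, such a bound exists if and only if the exposure depths of the cones are bounded. Sufficiency is Theorem 3.4, and necessity is already visible at $m=0$.

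Our results count valid iterations and do not address the cost of computing the vectors $w_i$. They also leave one gap. For products of copies of a fixed cone, Theorem 4.2 places the worst-case number of iterations per variable between $e-1$ and $e+1$ as $m$ grows. We have not determined this rate for every individual cone.
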